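# Reasoning about knowledge on regular expressions is TOWER-complete, over arbitrary and over finite models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public observation logic (POL) describes how knowledge changes when public observations are matched against expectations given by regular expressions. Its satisfiability problem has been claimed to be 2EXPTIME-complete. We show that the finite model property behind this claim fails, and that the claimed upper bound is false with two agents and two atomic observations. We then determine the complexity of both satisfiability and finite satisfiability. Both are TOWER-complete. For every fixed $k\ge1$, both are $(k+1)$EXPTIME-complete on formulas whose knowledge operators have alternation depth at most $k$. The lower bounds need two atomic observations and two agents (one agent if $k=1$).

**Keywords:** Public observation logic · Tree automata · Finite satisfiability · Complexity

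## 1 Introduction

An agent that monitors its environment learns by discarding the situations in which what it sees could not have happened. Public observation logic [6] formalizes this kind of reasoning, which arises in surveillance and in epistemic planning. Every state of an epistemic model carries a regular expression of expected observations, and a public observation deletes the states that did not expect it. With the Kleene star, a formula can constrain knowledge after arbitrarily many observations.

**Example 1.** A ground station listens to the signals of a probe. The signals in fact go on forever, but after each one the station considers it possible that it was the last. To model this, we need a different state for each number of signals after which the probe might fall silent.

Model checking for POL is studied in [3], and satisfiability for the star-free fragment is NEXPTIME-complete [4]. For the full logic, Ghosh, Ghosh and Schwarzentruber [8] state that satisfiability is 2EXPTIME-complete. Their algorithm searches for a model of exponential size, but Example 1 can be expressed by a formula that has no finite model. So there are two distinct problems, satisfiability and finite satisfiability, and that algorithm decides neither. We settle both.

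**Theorem 2.** *The following hold for satisfiability, and also for finite satisfiability, of POL.*

1. *For every fixed $k\geq1$, the problem is $(k+1)$EXPTIME-complete on formulas of alternation depth at most $k$.*
2. *With no bound on the alternation depth, it is TOWER-complete.*

*The upper bounds allow the agents and the alphabet to be part of the input. The lower bounds hold with two atomic observations, no propositional letters and two agents. For $k=1$, one agent suffices.*

By the time hierarchy theorem, the main theorem of [8] is thus false as stated. It is true for a single agent, where we also strengthen its lower bound: the reduction in [8] uses two agents and an alphabet that grows with the input.

Non-elementary bounds are familiar from logics of knowledge and time [11], and our treatment of arbitrary models builds on ideas from that area and from products of modal logics [7]. The main new ingredient concerns finite models. We have to decide whether *finitely many* accepting runs of a tree automaton can cover a tree, and we may spend only one exponential on this for each alternation.

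After recalling POL (Section 2), we refute the finite model property (Section 3). We solve the covering problem with the Graham–Rothschild theorem (Section 4) and apply the solution once per alternation (Section 5). For the lower bound, states act as rulers that measure long distances between observations (Section 6).

## 2 Public Observation Logic

Fix a countable set $\mathcal P$ of propositional letters, a finite set $Ag$ of agents and a finite nonempty alphabet $\Sigma$. Observation expressions $\pi$ are regular expressions over $\Sigma$, and $\mathcal L(\pi)$ is the language of $\pi$.

**Definition 3 (Syntax).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi ,$$
with duals $K_i$ and $[\pi]$. Read the agents of the knowledge operators along a branch of the syntax tree of $\varphi$, and count the maximal blocks of equal agents. The largest such count is the *alternation depth* $ad(\varphi)$.

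For instance, $K_1[a^*]\hat K_1p$ has alternation depth 1, and $K_1\hat K_2K_1p$ has alternation depth 3.

**Definition 4 (Models and truth).** A model is a tuple $\mathcal M=(S,(R_i)_{i\in Ag},V,Exp)$. Each $R_i$ is an equivalence relation on the nonempty set $S$, $V:S\to2^{\mathcal P}$ is a valuation, and $Exp(s)$ is an observation expression with nonempty language.

A state $s$ *survives* $w\in\Sigma^*$ if $w$ is a prefix of a word in $\mathcal L(Exp(s))$. The update $\mathcal M|_w$ keeps the surviving states and gives $s$ the expectation $\{u: wu\in\mathcal L(Exp(s))\}$. Letters and Boolean connectives are interpreted as usual, and:

- $\mathcal M,s\models\hat K_i\psi$ iff $\mathcal M,t\models\psi$ for some $t$ with $sR_it$;
- $\mathcal M,s\models\langle\pi\rangle\psi$ iff $s$ survives some $w\in\mathcal L(\pi)$ with $\mathcal M|_w,s\models\psi$.

We say that $\psi$ *holds at* $(s,w)$ if $s$ survives $w$ and $\mathcal M|_w,s\models\psi$.

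Nonempty expectations are required in [4, 6], but not explicitly in [8]. This does not affect our bounds. For the lower bounds, prefix the formula with $\langle\emptyset^*\rangle$, which deletes the states with empty expectation. For the upper bounds, take a new letter $\iota$ and replace each outermost $\langle\pi\rangle$ by $\langle\iota;\pi\rangle$. An expectation $E$ then corresponds to $\varepsilon+\iota;E$.

**Satisfiability problems.** A formula is *(finitely) satisfiable* if it is true at a state of a model (with $S$ finite).

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$EXPTIME is deterministic time $\exp_k(n^{O(1)})$, with polynomial-time reductions. TOWER is time $\exp_{f(n)}(1)$ for elementary $f$, with elementary reductions [17].

## 3 Failure of the finite model property

**Theorem 5.** *The formula $\varphi_\infty=[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$ is satisfiable but not finitely satisfiable.*

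*Proof.* Take $S=\mathbb N\cup\{\infty\}$ with $R_1$ universal, $Exp(n)=a^n$ and $Exp(\infty)=a^*$. Then $\varphi_\infty$ is true at $\infty$.

Conversely, a state satisfying $\varphi_\infty$ survives every $a^n$. So for every $n$, some state survives $a^n$ but not $a^{n+1}$. These states are pairwise distinct. ∎

This refutes Theorem 7 of [8]. The error lies in the filtration (Theorem 13 there). In our model, states 1 and 2 agree on the Fischer–Ladner closure of $\varphi_\infty$, so the filtration identifies them. Yet they disagree on $[a]\bot$ once $a$ has been observed.

## 4 Covering a tree by runs

### 4.1 On tree automata

A *tree* is a map from $\Sigma^*$ to a finite set. It is *regular* if a finite automaton computes it.

A *tree automaton* has states $Q$, an initial state $q_0$ and transitions $\Delta$. A transition $\delta$ has a source $\mathrm{src}\,\delta$, a label, a target $\mathrm{tgt}_a\delta$ for each $a\in\Sigma$, and a priority. An infinite sequence of transitions is *accepting* if its largest recurring priority is even. ("Recurring" always means "occurring infinitely often".) A run assigns matching transitions to the nodes, and it is accepting if all its branches are.

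An automaton has *weight* $m$ if it has at most $2^m$ states and transitions and at most $m$ priorities. We use the following standard facts [9], with $|\Sigma|\le m$ and at most $2^m$ labels.

- **(F1)** Emptiness is decidable in time $2^{m^{O(1)}}$ for weight $m$. A nonempty automaton accepts a regular tree (Rabin's theorem). Hence, if a regular tree extends to an accepted tuple of trees, the other components and the accepting run can be chosen regular.
- **(F2)** A nondeterministic parity word automaton with $m$ states can be made deterministic [16], and an alternating parity tree automaton with $m$ states can be made nondeterministic [15]. In both cases the result has weight $m^{O(1)}$.
- **(F3)** Suppose that an automaton with at most $2^m$ states and transitions emits subsets of a set of $m$ signals, and that acceptance along a path depends only on the set of recurring signals. Latest appearance records turn it into a parity automaton of weight $m^{O(1)}$, preserving determinism. In particular, the intersection of at most $m$ automata of weight $m$ has weight $m^{O(1)}$.
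- **(F4)** Rabin games on finite arenas are determined, and the Rabin player needs only positional strategies [19].

**Definition 6 (Cover).** Let $\mathcal A$ read pairs $(X,Y)$ of trees labelled by subsets of a finite set. A *cover* of $Y$ is a nonempty family $(X^z)_z$ such that $\mathcal A$ accepts every $(X^z,Y)$, and $Y(w)=\bigcup_zX^z(w)$ for all $w$. An *$\infty$-cover* is any cover, and a *fin-cover* is a finite one.

**Theorem 7.** *Let $*\in\{\infty,\mathrm{fin}\}$ and $m=|Q|+|\Delta|+|\Sigma|$. In time $2^{m^{O(1)}}$ one can construct a tree automaton $\mathcal A^*$ of weight $m^{O(1)}$ with the following properties.*

- *(Completeness) If $Y$ has a $*$-cover, then $\mathcal A^*$ accepts $Y$.*
- *(Soundness) If $Y$ is regular and $\mathcal A^*$ accepts $Y$, then $Y$ has a $*$-cover by regular trees.*

### 4.2 Lists

For a well-ordered family $\xi$ with finitely many values, let $\mathrm{fo}(\xi)$ be the sequence of its distinct values in order of first occurrence. For any map $f$ we have $\mathrm{fo}(f(\mathrm{fo}\,\xi))=\mathrm{fo}(f(\xi))$. A *list* is a nonempty sequence of distinct transitions.

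**Definition 8.** A *list tree* for $Y$ assigns a list $d_w$ to each node $w$ so that:

1. all sources in $d_\varepsilon$ are $q_0$;
2. $\mathrm{fo}(\mathrm{src}\,d_{wa})=\mathrm{fo}(\mathrm{tgt}_a\,d_w)$;
3. the labels in $d_w$ have the form $(x,Y(w))$, and the union of these sets $x$ is $Y(w)$.

A cover with a well-ordered family $(\rho_z)$ of accepting runs *induces* the list tree $d_w=\mathrm{fo}((\rho_z(w))_z)$.

A branch $a_0a_1\ldots$ of a list tree gives a *history* $(d_0,a_0)(d_1,a_1)\ldots$. We view a history as a graph: the *entry* $\delta$ of $d_n$ is an edge from $(n,\mathrm{src}\,\delta)$ to $(n+1,\mathrm{tgt}_{a_n}\delta)$. A *thread* is an infinite path. In an induced list tree, the *owner* of an entry is the least $z$ whose run uses it.

In both cases, $\mathcal A^*$ guesses a list tree and runs a deterministic parity automaton on all its histories. Its state consists of a sequence $\mathrm{fo}(\mathrm{tgt}_a d)$ and a state of that word automaton. It therefore suffices to give word automata of weight $m^{O(1)}$.

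### 4.3 Arbitrary covers

A thread is *greedy* if, from some time on, it always takes the first entry leaving its current vertex. The automaton $\mathcal A^\infty$ requires all greedy threads to be accepting. A nondeterministic automaton of polynomial size can guess a violation, so (F2) applies.

*Completeness.* Take an induced list tree. Once a thread is greedy, the owners of its entries never increase. So they stabilize, and the thread eventually follows an accepting run.

*Soundness.* By (F1), choose a regular list tree satisfying the requirement. Let $\delta$ be an entry of $d_w$. By condition 2, we can choose matching entries backwards from $\delta$ to the root. At every other node, take the first entry with the required source. This gives a regular run that uses $\delta$ at $w$ and is greedy on every branch, hence accepting. By condition 3, the first components read by all these runs form a cover.

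### 4.4 Finite covers

A history is *realizable* if there are finitely many accepting threads $\theta_1,\ldots,\theta_N$, starting at time 0, with $d_n=\mathrm{fo}(\theta_1(n),\ldots,\theta_N(n))$ for all $n$. We characterize this property on ultimately periodic histories.

**Tracks.** At each vertex after time 0, link the first incoming entry to the first outgoing entry. The maximal linked paths are called *tracks*. By condition 2, links preserve the order of entries. So we may write $x<y$ when the tracks $x$ and $y$ coexist at some time and $x$ comes first. The relation $<$ extends to a linear order on all tracks, obtained by inserting tracks as they are born.

The first entries of the lists form an infinite track. Every other track $x$ has a *parent*, the track of the first entry leaving the initial vertex of $x$. Every finite track $x$ has an *heir*, the track of the first entry arriving at the final vertex of $x$. Both are smaller than $x$.

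Infinite tracks are called *anchors*. There are $p\le|\Delta|$ of them, and we number them $1,\ldots,p$ according to $<$. Let $c_i$ be the largest recurring priority on anchor $i$. The *home* of $x$ is the first anchor in the sequence $x,\mathrm{parent}(x),\mathrm{parent}^2(x),\ldots$.

**Types.** A finite track $x$ born after all anchors has the *type* $(g,i,c,j)$, where:

- $g$, its *gap*, is the number of anchors smaller than $x$;
- $i$ is the home of $x$, and $j$ is the home of its heir;
- $c$ is the largest priority on $x$.

Let $I$ be the set of recurring types. We view a set $H$ of types as a directed multigraph on $\{1,\ldots,p\}$, in which $(g,i,c,j)$ is an edge from $i$ to $j$ labelled $c$.

Call $H$ *balanced* if every weakly connected component is strongly connected, and the maximum of its edge labels and of the numbers $c_i$ of its vertices is even. A union of two balanced sets is balanced.

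Let $H\subsetneq I$, and let $\tau\in I\setminus H$ have gap $g$. A *witness* for $(H,\tau)$ is a finite set of finite tracks of gap $g$ that is downward closed among the tracks of gap $g$, in which one track has type $\tau$ and all others have types in $H$. Let $T(H)$ be the set of those $\tau\in I\setminus H$ whose gap is least in $I\setminus H$ and which have witnesses beginning arbitrarily late.

**Definition 9.** A history is *sustainable* if:

- **(C1)** there is no infinite chain $x_0<x_1<\cdots$ or $x_0>x_1>\cdots$ of tracks;
- **(C2)** every $c_i$ is even;
- **(C3)** for every balanced $H\subsetneq I$ there is a balanced $H'$ with $H\subsetneq H'\subseteq H\cup T(H)$.

Informally, (C3) says that the tracks already served by finitely many threads can always be extended along accepting cycles. The next three lemmas are proved in Appendix A.

**Lemma 10.** *Every realizable history is sustainable.*

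**Lemma 11.** *Every ultimately periodic sustainable history is realizable.*

**Lemma 12.** *In time $2^{m^{O(1)}}$ one can construct a deterministic parity automaton of weight $m^{O(1)}$ that accepts a history iff it is sustainable.*

The automaton $\mathcal A^{\mathrm{fin}}$ requires all histories to be sustainable.

*Completeness.* The histories of a list tree induced by a finite cover are realizable, so Lemma 10 applies.

For soundness, we must pass from realizations on single branches to one finite family of runs on the whole tree. Write $[N]=\{1,\ldots,N\}$. A surjection $f:[N]\to[r]$ is *rigid* if $\min f^{-1}(1)<\cdots<\min f^{-1}(r)$.

**Graham–Rothschild theorem [10].** *For all $r\le M$ and $c$ there is an $N$ with the following property. For every $c$-colouring of the rigid surjections $[N]\to[r]$, there is a rigid surjection $h:[N]\to[M]$ such that the maps $f\circ h$, for rigid surjections $f:[M]\to[r]$, all have the same colour.*

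Rigid surjections are closed under composition. By iterating the theorem, we can therefore obtain one $h$ that works for finitely many values of $r$ at once.

*Soundness.* Let $Y$ be accepted by $\mathcal A^{\mathrm{fin}}$ and computed by a finite automaton with state set $U$. Suppose that $Y$ has no finite cover.

Consider the following game $G_N$ on positions $(u,\bar q)\in U\times Q^N$, starting from the initial states. Builder chooses $\bar\delta\in\Delta^N$ with sources $\bar q$, whose labels satisfy condition 3 for the value of $Y$ at $u$. She loses if she cannot do so. Pathfinder then chooses $a\in\Sigma$, and play moves to $(u\cdot a,\mathrm{tgt}_a\bar\delta)$. Builder wins an infinite play if all $N$ components are accepting.

A winning strategy for Builder would give a cover of size $N$, so she has none. Pathfinder's objective is a disjunction of parity conditions, hence a Rabin condition. By (F4), he has a positional winning strategy $\sigma_N:U\times\Delta^N\to\Sigma$ for every $N$.

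Fix $M\geq|\Delta|$ and take $N$ large. For each $r\le|\Delta|$, colour a rigid surjection $f:[N]\to[r]$ by the function
$$(u,d)\mapsto\sigma_N(u,d\circ f),$$
where $d:[r]\to\Delta$ ranges over the lists of length $r$. The number of colours does not depend on $N$. Let $h:[N]\to[M]$ be given by the theorem, for all these $r$.

Every $\bar\delta\in\Delta^M$ equals $\mathrm{fo}(\bar\delta)\circ f$ for a rigid surjection $f$. Hence there is a function $\sigma$ such that
$$\sigma_N(u,\bar\delta\circ h)=\sigma(u,\mathrm{fo}(\bar\delta))\qquad\text{for all }u\in U,\ \bar\delta\in\Delta^M .$$
Composition with the surjection $h$ only duplicates components. It turns a play of $G_M$ consistent with $\sigma$ into a play of $G_N$ consistent with $\sigma_N$, with the same winner. So $\sigma$ wins $G_M$. By duplicating the last component, we see that it also wins $G_{M'}$ for all $M'\le M$. There are only finitely many functions $\sigma$, so one of them wins every $G_M$.

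By (F1), $Y$ has a regular list tree whose histories are all sustainable. Follow this $\sigma$ from its root. The resulting history is ultimately periodic, so by Lemma 11 it is realized by some $M$ accepting threads. These threads form a play of $G_M$ that is consistent with $\sigma$ and won by Builder, a contradiction.

So $Y$ has a finite cover. Covers of a fixed size are recognized by a tree automaton, so by (F1) its members can be chosen regular. This proves Theorem 7. ∎

## 5 POL satisfiability by tree automata

### 5.1 Translation

Fix a formula $\varphi$ and $*\in\{\infty,\mathrm{fin}\}$. An *$\infty$-model* is any model, and a *fin-model* is a finite one. Add an agent $0$ that does not occur in $\varphi$, and let $n=|\varphi|+|\Sigma|+|Ag|$.

Let $\Phi$ consist of $\top$ and the subformulas of $\varphi$, and put
$$\Phi_{i,j}=\{\psi\in\Phi: ad(\hat K_i\psi)\le j\}.$$
This set is closed under subformulas, and $\Phi_{i,0}=\emptyset$. For $l\neq i$ we have $\Phi_{l,j-1}\subseteq\Phi_{i,j}$, and $\hat K_l\psi\in\Phi_{i,j}$ implies $\psi\in\Phi_{l,j-1}$.

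The *$(i,j)$-profile* of a state $s$ is the tree that labels $w$ with the formulas of $\Phi_{i,j}$ holding at $(s,w)$. The profile of a set of states is the pointwise union of their profiles. For a tree $X$, write $X_\psi=\{w:\psi\in X(w)\}$.

We define automata $\mathcal A_{i,j}$ by induction on $j\geq1$, and put $\mathcal B_{i,j}=\mathcal A_{i,j}^{\,*}$ as in Theorem 7.

**Definition 13.** An *$(i,j)$-description* is a tuple $(X,(Y^l)_{l\in Ag})$ of trees. The trees $X$ and $Y^i$ are labelled by subsets of $\Phi_{i,j}$, and each other $Y^l$ by subsets of $\Phi_{l,j-1}$. We require the following, where 1–4 range over the formulas of $\Phi_{i,j}$:

1. $X_\top$ is nonempty and prefix-closed, and $X_p\in\{\emptyset,X_\top\}$;
2. $X_{\neg\psi}=X_\top\setminus X_\psi$ and $X_{\psi\vee\chi}=X_\psi\cup X_\chi$;
3. $X_{\langle\pi\rangle\psi}=\{w: wu\in X_\psi\text{ for some }u\in\mathcal L(\pi)\}$;
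4. $X_{\hat K_l\psi}=X_\top\cap Y^l_\psi$;
5. if $j\ge2$ and $l\ne i$, then $\mathcal B_{l,j-1}$ accepts $Y^l$, and $X_\psi\subseteq Y^l_\psi$ for all $\psi\in\Phi_{l,j-1}$.

The automaton $\mathcal A_{i,j}$ accepts the pairs $(X,Y^i)$ that extend to a description.

Conditions 1–4 and the inclusions in 5 are checked by an alternating automaton of size $n^{O(1)}$. For condition 3, it runs a word automaton for $\pi$, or its dual, from each node. We obtain $\mathcal A_{i,j}$ by applying (F2), intersecting with the automata $\mathcal B_{l,j-1}$, and projecting.

### 5.2 Completeness and soundness

**Lemma 14.** *Let $C$ be an $R_i$-class of a $*$-model, with $(i,j)$-profile $Y$. Then $\mathcal A_{i,j}$ accepts $(X,Y)$ for the $(i,j)$-profile $X$ of every $s\in C$, and $\mathcal B_{i,j}$ accepts $Y$.*

*Proof.* We use induction on $j$. For $l\neq i$, let $Y^l$ be the $(l,j-1)$-profile of the $R_l$-class of $s$. Conditions 1–4 restate the semantics. Condition 5 follows from reflexivity and the induction hypothesis. So the profiles of the states of $C$ form a $*$-cover of $Y$, and Theorem 7 applies. ∎

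**Lemma 15.** *Let $Y$ be regular, and let $(X^z)_z$ be a $*$-cover of $Y$ by regular trees, with respect to $\mathcal A_{i,j}$. Then some $*$-model has an $R_i$-class $\{s_z\}_z$ in which $s_z$ has $(i,j)$-profile $X^z$.*

*Proof.* We use induction on $j$. By (F1), extend each $(X^z,Y)$ to a description with regular components $Y^{z,l}$. Suppose $j\ge2$ and $l\ne i$. By Theorem 7 and the induction hypothesis, $Y^{z,l}$ is the $(l,j-1)$-profile of an $R_l$-class $C_{z,l}$ in a $*$-model $\mathcal M_{z,l}$.

Take the disjoint union of these models (there are none if $j=1$), and add new states $s_z$. Give $s_z$ the valuation $X^z(\varepsilon)\cap\mathcal P$ and an expression for the regular language $X^z_\top$. Let the states $s_z$ form one $R_i$-class, and add $s_z$ to each class $C_{z,l}$. If $j=1$, the other relations are the identity. The result is a $*$-model.

We prove two statements by simultaneous induction on $\psi$.

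- (a) If $\psi\in\Phi_{i,j}$, then $\psi$ holds at $(s_z,w)$ iff $w\in X^z_\psi$.
- (b) If $\psi\in\Phi_{l,j-1}$ and $t$ is a state of $\mathcal M_{z,l}$, then $\psi$ holds at $(t,w)$ in the new model iff it does in $\mathcal M_{z,l}$.

The cases without knowledge operators follow from conditions 1–3 and the semantics. For $\hat K_i\chi$ in (a), use condition 4 and $Y_\chi=\bigcup_zX^z_\chi$.

The only other class that is new or changed is $C_{z,l}\cup\{s_z\}$, for each $z$ and $l\neq i$. Let $\chi\in\Phi_{l,j-1}$. By the induction hypothesis, the set of words at which some member of this class satisfies $\chi$ is $Y^{z,l}_\chi\cup X^z_\chi$. By condition 5, this equals $Y^{z,l}_\chi$. This settles $\hat K_l\chi$ in both (a) and (b). ∎

**Theorem 16.** *Satisfiability and finite satisfiability are in TOWER. For alternation depth at most a fixed $k$, they are in $(k+1)$EXPTIME.*

*Proof.* Let $ad(\varphi)\le k$, so that $\Phi_{0,k+1}=\Phi$. We claim that $\varphi$ has a $*$-model iff $\mathcal A_{0,k+1}$ accepts some $(X,Y)$ with $\varphi\in X(\varepsilon)$.

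One direction is Lemma 14. For the other, take $(X,Y)$ regular, by (F1). Since agent $0$ does not occur in $\varphi$, the pair $(X,X)$ is accepted too. Apply Lemma 15 to the cover of $X$ consisting of $X$ alone.

The automata $\mathcal A_{i,1}$ have weight $n^{O(1)}$. If the automata $\mathcal A_{l,j}$ have weight $m\geq n$, then by Theorem 7 and (F3) the automata $\mathcal A_{i,j+1}$ have weight $2^{O(m)}$, with an absolute constant in the exponent.

So for fixed $k$, the automaton $\mathcal A_{0,k+1}$ has weight $\exp_k(n^{O(1)})$. It is built and tested for emptiness in time $\exp_{k+1}(n^{O(1)})$. In general $k\le n$, and the time is a tower of height $O(n)$. ∎

Lemma 14 does not use the regularity of expectations, whereas Lemma 15 produces regular ones. This settles the satisfiability side of a question raised in [8] about context-free expectations.

**Corollary 17.** *Allowing context-free, or arbitrary, nonempty languages as expectations changes neither the satisfiable nor the finitely satisfiable formulas.*

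## 6 Lower bound

**Theorem 18.** *Over $\Sigma=\{a,b\}$, with no propositional letters and with $\min(k,2)$ agents, satisfiability and finite satisfiability at alternation depth $k\geq1$ are $(k+1)$EXPTIME-hard. With two agents and unbounded depth, they are TOWER-hard.*

We adapt the yardstick method of Stockmeyer [18], which Halpern and Vardi [11] applied to knowledge and time.

**Nodes and flags.** Put $\mathsf0=aa$ and $\mathsf1=ab$. *Nodes* are the words over $\{\mathsf0,\mathsf1\}$, and $|w|$ now denotes the depth of a node. Let
$$\bigcirc\psi=[\mathsf0+\mathsf1]\psi,\qquad\Box\psi=[(\mathsf0+\mathsf1)^*]\psi,\qquad \mathit{Tot}=\Box(\langle\mathsf0\rangle\top\wedge\langle\mathsf1\rangle\top).$$
A *flag* is a formula $\langle ba^hb\rangle\top$ with $h\geq1$. Flags serve as propositions whose values may change from node to node. Indeed, for finitely many regular sets $F_h$ of nodes, a state with expectation
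$$(\mathsf0+\mathsf1)^*+\sum_hF_h;ba^hb$$
survives every node and satisfies the $h$-th flag exactly on $F_h$.

**Rulers.** Let $\ell_0=n\geq2$ and $\ell_{j+1}=\ell_j2^{\ell_j}$, so that $\ell_j\ge\exp_j(n)$. Write $K^j$ for $K_1$ if $j$ is odd, and for $K_2$ if $j$ is even. A ruler of level $j\geq1$ is a state at which a flag $r_j$ recurs with period $\ell_j$.

We define formulas by recursion on $j$. At level 0, let $\mathit{Grid}_0=\mathit{Tot}$, $\mathit{Share}_0(f)=\top$, and
$$\mathit{Tick}_0(e)=e\wedge\Box\Big(e\to\bigcirc^ne\wedge\bigwedge_{0<h<n}\bigcirc^h\neg e\Big),\qquad\mathit{Copy}_0(\psi,\chi)=\Box(\psi\to\bigcirc^n\chi).$$
For $j\ge1$, let
$$\begin{aligned}
\mathit{Grid}_j&=K^j\mathit{Tot}\wedge\Box\hat K^jr_j\wedge K^j\Box(r_j\to\mathit{Ruler}_j),\\
\mathit{Share}_j(f)&=\Box(\hat K^jf\to K^jf),\\
\mathit{Tick}_j(e)&=\hat K^j(r_j\wedge\Box(r_j\leftrightarrow e)),\\
\mathit{Copy}_j(\psi,\chi)&=K^j\Box\big(\big(((r_j\wedge\psi)\vee(\neg r_j\wedge c))\to\bigcirc c\big)\wedge((r_j\wedge c)\to\chi)\big).
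\end{aligned}$$
Each occurrence of $\mathit{Copy}_j$ has its own fresh flag $c$. Its arguments will be built from flags using Boolean connectives and observation modalities over nodes.

For $j\ge0$, the formula $\mathit{Ruler}_{j+1}$ uses fresh flags $e$ (start of a block), $g$ (digit), $y$ (carry) and $z$ (zero block). It is the conjunction of $\mathit{Grid}_j$, $\mathit{Tick}_j(e)$, the formulas $\mathit{Share}_j(f)$ for $f\in\{e,g,y\}$, and:
$$z\wedge\Box(z\to(\neg g\wedge\bigcirc(e\vee z)))\tag{1}$$
$$\Box(e\to y)\wedge\Box((y\wedge g)\to\bigcirc y)\wedge\Box(\neg(y\wedge g)\to\bigcirc(y\to e))\tag{2}$$
$$\mathit{Copy}_j(g\oplus y,\,g)\wedge\mathit{Copy}_j(\neg(g\oplus y),\,\neg g)\tag{3}$$
$$r_{j+1}\wedge\Box((y\wedge g)\to\bigcirc(r_{j+1}\leftrightarrow e))\wedge\Box(\neg(y\wedge g)\to\bigcirc\neg r_{j+1})\tag{4}$$
Both $\mathit{Grid}_j$ and $\mathit{Ruler}_{j+1}$ have alternation depth $j$ and size polynomial in $n+j$.

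**Lemma 19.** *Let $j\geq0$.*

*(a) Suppose that $s$ satisfies $\mathit{Grid}_j$, and satisfies $\mathit{Share}_j(f)$ for all flags $f$ in $e,\psi,\chi$. Then $s$ survives every node. If $s$ satisfies $\mathit{Tick}_j(e)$, then $e$ holds at $(s,w)$ iff $\ell_j$ divides $|w|$. If $s$ satisfies $\mathit{Copy}_j(\psi,\chi)$, then $\psi$ at $(s,w)$ implies $\chi$ at $(s,ww')$ whenever $|w'|=\ell_j$.*

*(b) If $s$ satisfies $\mathit{Ruler}_{j+1}$, then $r_{j+1}$ holds at $(s,w)$ iff $\ell_{j+1}$ divides $|w|$.*

*Proof.* We use induction on $j$. Part (a) is immediate for $j=0$.

For $j\ge1$, all members of the $K^j$-class of $s$ survive every node, and they agree on $e,\psi,\chi$. For each $w$, some member $t$ has $r_j$ at $w$. Apply (b) for $j-1$ in $\mathcal M|_w$: at any such $t$, the flag $r_j$ holds below $w$ exactly at the distances divisible by $\ell_j$. For $w=\varepsilon$, this gives the claim on $\mathit{Tick}_j$. If $\psi$ holds at $w$, then $\mathit{Copy}_j$ propagates $c$ at $t$ for $\ell_j$ steps, and there it forces $\chi$.

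For (b), cut any branch into blocks of length $\ell_j$. Read $g$ on each block as a binary number, least significant digit first. By (1), the first number is zero. By (2), $y$ holds exactly where all earlier digits of the block are 1. By (a) and (3), each number is the previous one plus 1, modulo $2^{\ell_j}$. By (4), $r_{j+1}$ holds exactly at the root and immediately after the blocks consisting of ones. ∎

**Finite models.** Let $s$ be a state whose flags are regular, and on which $r_j$ and the flags $c$ of level $j$ are false. Some of its flags are designated as shared. To *equip $s$ at level $0$*, do nothing. To *equip $s$ at level $j\geq1$*, add states $t_h$ for $0\le h<\ell_j$, forming a $K^j$-class with $s$, as follows.

- Give each $t_h$ the shared flags of $s$.
- For the flags of $\mathit{Ruler}_j$ at $(t_h,w)$, write $(|w|-h)\bmod\ell_j=B\ell_{j-1}+o$ with $0\le o<\ell_{j-1}$. Let $e$ hold iff $o=0$, let $z$ hold iff $B=0$, and let $r_j$ hold iff $B=o=0$. Let $g$ be digit $o$ of $B$, and let $y$ hold iff all lower digits of $B$ are 1.
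- Let the flag $c$ of $\mathit{Copy}_j(\psi,\chi)$ hold at $(t_h,w)$ iff $w$ has a proper ancestor of depth $\equiv h\pmod{\ell_j}$ and the deepest such ancestor satisfies $\psi$.
- Let all other flags be false, and equip each $t_h$ at level $j-1$.

This adds finitely many states, all with regular flags. The two nontrivial classes containing $t_h$ belong to different agents. Relations not specified are the identity.

**Lemma 20.** *After $s$ is equipped at level $j$, the following hold at $(s,w)$ for every node $w$, where $e,\psi,\chi$ use only shared flags:*

- *$\mathit{Grid}_j$, and $\mathit{Share}_j(f)$ for every shared flag $f$;*
- *$\mathit{Tick}_j(e)$, provided that $e$ holds at $s$ exactly at the depths $\equiv|w|\pmod{\ell_j}$;*
- *$\mathit{Copy}_j(\psi,\chi)$, provided that at $s$, whenever $\psi$ holds at a node, $\chi$ holds at all nodes $\ell_j$ steps below it.*

*Proof.* The case $j=0$ is immediate. For $j\geq1$, the counter at $t_h$ satisfies (1), (2) and (4) at all depths $\equiv h\pmod{\ell_j}$. The induction hypothesis gives the other conjuncts of $\mathit{Ruler}_j$ there. Since $s$ never has $r_j$, we obtain $\mathit{Grid}_j$. Sharing holds by construction, and $t_{|w|\bmod\ell_j}$ witnesses $\mathit{Tick}_j(e)$.

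The propagation clause of $\mathit{Copy}_j$ holds by the definition of $c$. Where $r_j\wedge c$ holds, $\psi$ held $\ell_j$ steps earlier, so $\chi$ holds. ∎

**Encoding a computation.** Every problem in $(k+1)$EXPTIME is decided by an alternating machine that halts on all branches and uses space $\exp_k(|x|^{O(1)})$ [5]. We normalize the machine so that each configuration has a successor for each pair of bits $(d,h)$, and a halting configuration is its own successor. A non-halting configuration accepts iff for every $d$ there is an $h$ whose successor accepts.

Choose $n$ polynomial in $|x|$ such that $\ell_k-2$ exceeds both $|x|$ and the space bound. A configuration is a word of length $\ell_k$, consisting of $\#$ followed by the tape, with the control state attached to the scanned cell. The new content of a cell $\beta$ with neighbours $\alpha,\gamma$ is $\mathit{succ}_{d,h}(\alpha\beta\gamma)$, where the right neighbour of the last cell is $\#$.

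Take fresh flags $e,z,u,v$, and one flag for each symbol. All but $z$ are shared. The formula $tr(x)$ is the conjunction of $\mathit{Grid}_k$, $\mathit{Tick}_k(e)$, the sharing formulas of level $k$, and the following.

**Symbols.** Under $\Box$: exactly one symbol holds, it does not contain the rejecting state, and $e\leftrightarrow\#$.

**Initial configuration.** Let $x'_1\ldots x'_{|x|}$ be the input, assumed nonempty, with the initial state attached to its first letter. We require
$$\bigwedge_{i}\bigcirc^ix'_i\ \wedge\ \bigcirc^{|x|+1}z\ \wedge\ \Box(z\to(\mathit{blank}\wedge\bigcirc(e\vee z))).$$

**Choices.** The flag $u$ records the direction by which a block is entered, and $u,v$ are constant on blocks:
$$\Box(\langle\mathsf0\rangle(e\to\neg u)\wedge\langle\mathsf1\rangle(e\to u))\ \wedge\bigwedge_{\lambda\in\{u,\neg u,v,\neg v\}}\Box(\lambda\to\bigcirc(e\vee\lambda)).$$

**Transitions.** For all symbols $\alpha,\beta,\gamma$ with $\beta\ne\#$, we require
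$$\mathit{Copy}_k\Big(\alpha\wedge\langle\mathsf0\rangle\beta\wedge\langle\mathsf{00}\rangle\gamma,\ \ \bigcirc\bigwedge_{d,h}\big((u,v)=(d,h)\to\mathit{succ}_{d,h}(\alpha\beta\gamma)\big)\Big).$$

The formula $tr(x)$ has alternation depth $k$ and is computable in time polynomial in $n+k$. For $k=1$ it mentions only one agent.

**Proposition 21.** *If $tr(x)$ is satisfiable, then $x$ is accepted. If $x$ is accepted, then $tr(x)$ is finitely satisfiable.*

*Proof.* Suppose that $s$ satisfies $tr(x)$. We apply Lemma 19(a) and use induction on the number of blocks. For each node $w$ of depth divisible by $\ell_k$, the block starting at $w$ spells the same configuration $C_w$ on all branches. The configuration $C_\varepsilon$ is initial. If $|w'|=\ell_k$, then $C_{ww'}$ is the successor of $C_w$ for the values of $(u,v)$ at $ww'$.

Both values of $u$ occur among these nodes $ww'$, and no $C_w$ is rejecting. Since the machine halts on all branches, $C_\varepsilon$ accepts.

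Conversely, suppose that $x$ is accepted. For every accepting configuration and every $d$, fix an $h$ that leads to an accepting configuration. Write the resulting computation into the flags of a state $s$, with $z$ marking the initial blanks. These flags are regular, since a finite automaton can store the current configuration, position and choice bits. Equip $s$ at level $k$. By Lemma 20, this finite model satisfies $tr(x)$. ∎

This proves Theorem 18 for fixed $k$. A problem in TOWER is decided in space $\exp_{f(|x|)}(|x|)$ for some elementary $f$, and taking $k=f(|x|)$ gives an elementary reduction. Theorems 16 and 18 together prove Theorem 2.

## 7 Related work

**Knowledge and time.** Halpern and Vardi [11] prove non-elementary bounds, governed by alternation depth, for agents that do not forget or do not learn. Our rulers follow their method. What we add is an encoding with no propositional letters and with finite models, which matches our upper bounds at every depth. Bozzelli, Maubert and Murano [2] obtain exact bounds by alternation depth for model checking.

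**Products and first-order temporal logics.** POL resembles a product of deterministic PDL with multi-agent S5 in which the domain shrinks. Covering a tree of types by runs is the idea of the quasimodel method, which gives decidability for related products [7] and for fragments of first-order branching temporal logic [14]. Finite domains are treated for linear time in [13]. In branching time, a run must make its choices before the branch is known, which is why Section 4.4 needs a game. We know of no earlier decision procedure for finite satisfiability of POL.

**Games with many tokens.** Population control [1] and explorability [12] also ask whether some finite number of tokens suffices, and they too replace the tokens by a finite abstraction. There, it is enough for one token to meet the objective. Here every run must be accepting, and the construction must yield an automaton that can be used again at the next level.

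## 8 Perspectives

Both satisfiability problems for POL cost exactly one exponential for each level of alternation, and both are TOWER-complete overall. Our lower bounds use two atomic observations, and we leave open the exact complexity over a one-letter alphabet. Theorem 7 applies to arbitrary parity tree automata, so it may also be useful for finite-domain problems in other branching-time logics.

## Appendix A. Proofs from Section 4

A finite track coexists with only finitely many tracks, and a child is larger than its parent. König's lemma therefore gives the following consequence of (C1).

(†) *For every time $n$, and for all but finitely many finite tracks $x$, the chains of parents leading from $x$ and from its heir to their homes contain no finite track born before $n$.*

### Proof of Lemma 10

Let $\theta_1,\ldots,\theta_N$ realize the history, and let the owner of an entry be the least index of a thread using it. Two linked entries have the same owner, namely the least index of a thread through their common vertex. So every track has an owner, and $x<y$ implies that $x$ has a smaller owner than $y$. Thus chains have at most $N$ elements, which gives (C1). Every anchor is a suffix of the thread that owns it, which gives (C2).

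Let $I_z$ be the set of types that recur among the finite tracks with owner at most $z$. Then $I_0=\emptyset$ and $I_N=I$.

**Each $I_z$ is balanced.** Let $y\le z$. The thread $\theta_y$ visits only tracks with owner at most $y$. So eventually it visits only anchors and tracks with types in $I_z$.

From a track $x$ that continues, the thread moves to $x$ or to a child of $x$. From a track $x$ that ends, it moves to the heir of $x$ or to a child of the heir. Hence the home of its current track eventually follows a walk in the graph $I_z$, taking the edge $\mathrm{type}(x)$ whenever the thread is on the last entry of $x$.

Every $\tau\in I_z$ is the type of infinitely many tracks with a single owner $y\le z$. The walk of $\theta_y$ then takes $\tau$ infinitely often, so $\tau$ lies on a cycle. Thus weak components are strongly connected.

Let $c$ be the maximum associated with a component $K$. If $c=c_i$ for some $i\in K$, then $c$ is even. Otherwise $c$ labels an edge $\tau$ of $K$, and we choose $y$ for $\tau$ as above. The thread $\theta_y$ sees $c$ infinitely often. Its walk eventually stays in $K$, so it eventually sees no larger priority. Since it is accepting, $c$ is even.

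**Condition (C3).** Let $H\subsetneq I$ be balanced, and let $z$ be least with $I_z\not\subseteq H$. The set $H'=H\cup I_z$ is balanced. It remains to show that every $\tau\in I_z\setminus H$ belongs to $T(H)$.

The type $\tau$ recurs with owner $z$, and every type in $I\setminus H$ recurs with an owner at least $z$. The gap of a track is the number of anchors with a smaller owner. So $\tau$ has the least gap in $I\setminus H$.

For a track $x$ with owner $z$ and type $\tau$, let $F_x$ be its downward closure within its gap. Chains have bounded length and each finite track coexists with finitely many tracks. So $F_x$ is finite, and each track lies in only finitely many sets $F_x$. The members of $F_x$ other than $x$ have owners below $z$. Hence, for all but finitely many $x$, the set $F_x$ begins after any prescribed time and these members have types in $I_{z-1}\subseteq H$. So $\tau\in T(H)$. ∎

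### Proof of Lemma 11

**Folding.** Let $P$ be a period. On a tail of the history, the shift by $P$ preserves links and order, so it maps each anchor to itself. It commutes with taking parents and heirs, so by (†) it preserves types on a further tail.

Identify times modulo $P$ on that tail. We obtain a finite graph in which anchors are cycles and the other tracks are paths. The types of these paths form the set $I$.

The relation $<$ on folded tracks has no cycles, not even loops. Indeed, a cycle lifts to a chain from a track to one of its shifts. If that shift is the track itself, this contradicts the linear order extending $<$. Otherwise, iterating the shift contradicts (C1).

Call a set $G$ of folded tracks *good* if:

- it is downward closed;
- each weak component of its graph is strongly connected and has an even largest priority;
- the set $H(G)$ of types of its finite tracks is balanced.

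The empty set is good by (C2). Call a track *fresh* for $G$ if it is minimal among the tracks outside $G$.

**Claim.** *If $G$ is good and does not contain all tracks, then $G\cup X$ is good for some nonempty set $X$ of fresh tracks.*

If an anchor is fresh, we add it. It is a cycle with an even largest priority, so goodness is preserved. Suppose from now on that all fresh tracks are finite, and put $H=H(G)$.

We first find $X$ such that $H(G\cup X)$ is balanced. If some fresh track has its type in $H$, take that track alone. Otherwise $H\subsetneq I$, and (C3) provides a set $H'$. For each $\tau\in H'\setminus H$, take a late witness, and let $x_\tau$ be the folding of its track of type $\tau$. Then $x_\tau\notin G$.

Suppose that $x_\tau$ is not fresh. Then a descending chain leads from $x_\tau$ to a fresh track $y\neq x_\tau$. The type of $y$ lies in $I\setminus H$, so the gap of $y$ is at least that of $x_\tau$. Hence the whole chain stays in this gap, and it lifts into the witness. But then the type of $y$ is in $H$, a contradiction. So we can take $X=\{x_\tau:\tau\in H'\setminus H\}$.

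Now let $G'=G\cup X$, which is downward closed. Every track of $G$ is weakly connected to its home through its parents, and so it is strongly connected with its home. A finite track $x\in G'$ of type $(g,i,c,j)$ has its parent and its heir in $G$. Therefore $G'$ contains a path from anchor $i$ through all of $x$ to anchor $j$.

Thus every edge of $H(G')$ is implemented by a path in $G'$. Since $H(G')$ is balanced, every track of $G'$ lies on a closed walk. So the weak components of $G'$ are strongly connected.

Let $L$ be such a component, and let $x$ be a track carrying its largest priority. Let $K$ be the component of $H(G')$ that contains the home of $x$. All anchors of $K$, and all tracks of $G'$ whose types are edges of $K$, lie in $L$, and $x$ is among them. So the largest priority of $L$ is the maximum associated with $K$, which is even. This proves the claim.

**Realizing a tail.** The claim gives good sets $\emptyset=G_0\subset\cdots\subset G_r$, where $G_r$ contains all tracks and each step adds fresh tracks. At any time, the entries of $G_i$ form an initial segment of the list. The set $G_{i+1}$ adds at most one entry to it, because distinct fresh tracks cannot coexist.

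Fix a time $n_1$ in the tail. For each component of each $G_i$, choose a closed walk through all its edges. Repeat this walk forever, starting from each of its positions with time $n_1$ modulo $P$. This gives finitely many accepting threads, which at every time use exactly the entries of that component. Ordered by increasing $i$, all these threads realize the history from time $n_1$.

**Adding the prefix.** Suppose that some threads realize the history from time $n+1$. Extend each of them backwards by the first entry of $d_n$ that arrives at its initial vertex. By condition 2 of Definition 8, these entries have their first occurrences in the correct order.

Treat the other entries $\delta$ of $d_n$ from left to right. Each has a predecessor in $d_n$. Immediately after the first thread that uses this predecessor, insert a new thread. It starts with $\delta$ and continues like the first thread through the target of $\delta$.

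That first thread uses an entry before $\delta$, so it precedes the new thread. Hence the first-occurrence lists at later times are unchanged, and at time $n$ we end with exactly $d_n$. Repeating this step down to time 0 proves the lemma. ∎

### Proof of Lemma 12

**Condition (C1).** A Büchi automaton of polynomial size can follow a track and jump, infinitely often, to a later entry of the current list. An accepting run yields an infinite ascending chain.

Conversely, take such a chain $x_0<x_1<\cdots$. Its members are distinct, so we may assume that they are all finite. At the last time of $x_i$, jump to $x_j$, where $j$ is the largest index of a member born by then. We have $j>i$. The track $x_j$ is present and continues, because it coexists with $x_{j+1}$, which is born later. It comes after $x_i$ because $<$ extends to a linear order.

Descending chains are symmetric. By (F2), condition (C1) has a deterministic automaton of weight $m^{O(1)}$. From now on we may assume that (C1) holds.

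**Anchors and types.** The automaton stores the previous letter and keeps the current tracks sorted by age, breaking ties by $<$. For each $p\le|\Delta|$, it runs a copy that treats the $p$ oldest tracks as the anchors. This copy signals *failure* whenever that set changes or fewer than $p$ tracks exist. The true number of anchors is the largest $p$ that fails only finitely often.

Each copy stores, for every current track, its largest priority so far and its home. A presumed anchor is its own home, and a newborn track inherits the home of its parent. After a failure, the other homes are reset arbitrarily.

The copy outputs the type of each track that ends, and a pair $(i,c)$ whenever anchor $i$ sees priority $c$. By (†), the correct copy computes all but finitely many types correctly. So its set $J$ of recurring outputs determines $I$ and the numbers $c_i$, and hence decides (C2).

There are polynomially many possible outputs, and each copy keeps them ordered by latest occurrence. For each $r$, it takes the $r$ most recent ones as a candidate for $J$. For $r=|J|$, the candidate is eventually always $J$.

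**Detecting witnesses.** Fix $H$, and fix $\tau$ of gap $g$. At any time, the tracks of a witness occupy some number $f$ of positions immediately after anchor $g$.

A nondeterministic automaton with $O(m)$ states guesses $f$ at each step, starting and ending with $f=0$. It checks that these positions contain no anchor and that no continuing track enters or leaves them. It also checks that, among the tracks ending in them, one has type $\tau$ and all others have types in $H$. The subset construction gives a deterministic detector with $2^{O(m)}$ states.

**Condition (C3).** For each pair $(p,r)$ we run a checker, which restarts whenever its candidate for $J$ changes. Using this candidate, it cycles through the balanced sets $H\subsetneq I$.

On reaching $H$, it starts a new detector for each $\tau$ of least gap in $I\setminus H$. It moves on once there is a balanced $H'\supsetneq H$ such that all types in $H'\setminus H$ have been detected. It signals *success* after each full cycle, or at every step if there is no $H$ to check.

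Consider the correct pair $(p,r)$. A type in $T(H)$ is detected however late its detector starts. A type outside $T(H)$ is not detected if its detector starts late enough. So success recurs iff (C3) holds.

Altogether there are polynomially many components, each with $2^{m^{O(1)}}$ states, and polynomially many signals. The recurring signals determine the correct pair $(p,r)$ and the truth of (C1)–(C3). Fact (F3) now gives the required automaton. ∎
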